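# Sharp Audit Sizes for Certifying Predictive Gain in Federated Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that borrows from a federated predictor needs audit data to show that borrowing helps. We determine how much is needed in the Nadaraya–Watson framework of Jiang and Vidyashankar when the gain comes from variance reduction alone. Let $n$ be the client's fitting size and $h$ the bandwidth. For pathwise claims about the realized fit, their paired audit is optimal, including the constant, and needs order $nh$ observations. For claims about the procedure under repeated fitting, it wastes at least half of the audit sample. Under uniform fitting designs we derive the exact asymptotic power envelope and a lower confidence bound attaining it. If the client's departure from the federation is unrestricted, the optimal audit is exactly half as large as the realized-fit audit. If that departure has $s$ derivatives, the optimal size has order $\min\{nh,\ n^{1+2/(4s+1)}h^2\}$. The polynomial saving persists under unknown heterogeneous designs. With two derivatives and $h=n^{-1/3}$, the audit exponent falls from $2/3$ to $5/9$, and no valid method can lower it further.

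## 1 Introduction

Federated prediction raises a participation question for each client: does borrowing from the server improve on the local fit? Jiang and Vidyashankar (2026), henceforth JV, answer it with paired squared losses on an independent audit sample. They distinguish the gain $G^{\rm fit}$ of the realized predictors from its repeated-fitting mean $\Gamma$. Both of their confidence bounds are centered at the same statistic, and the bound for $\Gamma$ carries an additional fitting variance. The procedure-level claim therefore appears to be the more expensive one.

We show that the ordering is reversed at their exact-model boundary, where all clients share a regression function and borrowing only reduces variance. A realized fit can be harmed by any evaluation shift aligned with its fitting noise. A procedure can be harmed only if the client's regression departs from the federation and the evaluation law shifts in the same direction. The paired audit measures the cross product of these two discrepancies. It ignores their squares, which are equally informative. It also spreads its effort over $1/h$ frequencies, although a smooth departure can occupy far fewer.

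Yang (2007) gave validation sizes sufficient for consistent selection between two regression procedures without distribution shift. Here his main condition reads $N/(nh)\to\infty$, where $N$ is the audit size. Obst et al. (2021) test transfer gain in linear models. Bayle, Janson and Mackey (2026) and Xu, Zheng and Yang (2026) study the calibration of paired comparisons between close competitors. Luo and Barber (2024) prove that black-box inference about an algorithm is much harder than inference about a fitted model. Our procedures are known, and we optimize over all valid tests.

Our methods descend from minimax testing. Extremal problems and random-sign priors are due to Ermakov (1990) and Ingster; see Ingster and Suslina (2003). The link between testing rates and the local size of honest confidence sets appears in Baraud (2004). The closest technical work is Comminges and Dalalyan (2013), who also use pilot-centered U-statistics. In a global minimax formulation, they obtain exact constants for nonnegative diagonal quadratic functionals and rates for indefinite ones. The gain leads to an indefinite functional of two samples with unequal sizes and unequal smoothness, and we find its exact local power envelope.

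We obtain three results. First, JV's realized-fit bound cannot be improved (Theorem 3.1). Second, and mainly, we find the exact audit size for procedure-level certification and an optimal confidence bound (Theorem 4.1 and Corollary 4.2). Third, we prove matching upper and lower rates when the fitting densities are unknown (Theorem 5.1).

Section 2 fixes the model. Sections 3–5 state the results, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Federated regression and audit protocol

### 2.1 Client systems and fitted predictors

We use JV's triangular array, suppress the stage index, and take covariates on the circle $\mathbb R/\mathbb Z$. Client $j$ has $n_j$ i.i.d. observations with covariate density $p_j$ and regression $m_j$. Clients are independent, and their number may grow. Client 1 is audited. Put
$$
n=n_1,\quad n_F=\sum_jn_j,\quad w_j=\frac{n_j}{n_F},\quad B=\sum_jw_jp_j,\quad m^\star=\frac{\sum_jw_jp_jm_j}{B}.
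$$
The independent audit sample has $N$ observations from a law $Q$ with covariate density $q$ and regression $m^Q$.

**Assumption 2.1 (Kernel and information growth).** The kernel $K$ is an even Lipschitz probability density supported in $[-1,1]$. The weight $w_1$ is bounded away from one, $\min_jn_j\to\infty$, and
$$nh^2\to\infty,\qquad nh^5\to0 .$$

The two bandwidth conditions follow from Assumptions 5.3 and 3.5 of JV.

**Assumption 2.2 (Bounded laws).** For a fixed $C_0>1$, all responses and covariate densities are bounded in absolute value by $C_0$. The functions $p_1$, $B$, $q$ and $\operatorname{Var}_Q(Y\mid X)$ are at least $1/C_0$. The functions $p_1$, $B$ and $m^\star$ have continuous second derivatives bounded by $C_0$.

Let $\mathcal P$ denote this class. It places no smoothness condition on the evaluation law.

Write $K_h=h^{-1}K(\cdot/h)$. Let $\widehat g_j(x)$ and $\widehat p_j(x)$ be client $j$'s averages of $K_h(x-X)Y$ and $K_h(x-X)$. With the floor $c_0=1/(2C_0)$, a fixed $\alpha\in[0,1)$ and $\vartheta=1-\alpha$, the predictors are
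$$
L=\frac{\widehat g_1}{\widehat p_1\vee c_0},\qquad
F=\frac{\sum_jw_j\widehat g_j}{(\sum_jw_j\widehat p_j)\vee c_0},\qquad
M=\alpha L+\vartheta F .
$$
They are bounded by $C_0$, so clipping is unnecessary. Put $d=L-F$. A bar denotes expectation over the fitting samples. Unmarked norms and inner products of functions are those of Lebesgue $L^2$.

### 2.2 Gains and homogeneous laws

The paired, fitted and marginal gains are
$$
W=\{Y-L(X)\}^2-\{Y-M(X)\}^2,\qquad G^{\rm fit}=\int W\,dQ,\qquad \Gamma=EG^{\rm fit}.
$$
For a fixed bounded function $f$, define
$$\xi_f=(L-f)^2-(M-f)^2,\qquad H(f)=\int\xi_f\,q,\qquad v_f=(m^Q-f)q .$$
Expanding the squares gives
$$
G^{\rm fit}=H(f)-2\vartheta\langle d,v_f\rangle,\qquad
\Gamma=\overline H(f)-2\vartheta\langle\overline d,v_f\rangle . \tag{1}
$$

Fix $\sigma^2>1/C_0$. A *homogeneous law* $P^0$ is a member of $\mathcal P$ under which every fitting and audit observation has uniform $X$ and $Y=f_0(X)+\varepsilon$. Here $\|f_0''\|_\infty\le C_0/2$, and $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. The common function $f_0$ and the common noise law are unknown and may vary with the stage. The case $f_0=0$ lies exactly on JV's exact-model boundary.

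Under a homogeneous law, both gains are asymptotic to the variance rescue
$$
g=\frac{(1-\alpha^2)\sigma^2R(K)}{n_eh},\qquad R(K)=\int K^2,\qquad n_e=\Big(\frac1n-\frac1{n_F}\Big)^{-1}.
$$
A *certificate* is a possibly randomized test $\phi$ of all the data, with $\phi=1$ asserting positive gain. Its *power* is $E_{P^0}\phi$. Throughout, $\delta\in(0,1/2)$ and $D>0$ are fixed, and $z=\Phi^{-1}(1-\delta)$. The constant $D$ indexes the target power $\Phi(D-z)$.

## 3 Certification of the realized fit

JV's conditional Berry–Esseen bound holds for each fitted pair and each evaluation law. Accordingly, we call $\phi$ *pathwise valid* if
$$
\limsup\ \sup_{\text{fitting data}}\ \sup_{Q:\,G^{\rm fit}\le0}E_Q(\phi\mid\text{fitting data})\le\delta,
$$
where $Q$ ranges over the laws allowed by Assumption 2.2. Let $\widehat G$ and $\widehat\sigma_E^2$ be the audit mean and variance of $W$. JV's bound is $\operatorname{LCB}^{\rm fit}=\widehat G-z\widehat\sigma_E/\sqrt N$. Define
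$$
N^{\rm fit}(D)=\frac{4D^2\,n_eh}{(1+\alpha)^2R(K)} .
$$

**Theorem 3.1 (Realized-fit power envelope).** *Let Assumption 2.1 hold and $N\sim N^{\rm fit}(D)$. Along every sequence of homogeneous laws:*

*(i) Every pathwise valid certificate has upper limiting power at most $\Phi(D-z)$.*

*(ii) The rule that certifies when $\operatorname{LCB}^{\rm fit}>0$ and $\|d\|_3^3\le N^{1/4}\|d\|^3$ is pathwise valid, and its power tends to $\Phi(D-z)$. The second condition holds with probability tending to one.*

Given the fit, the gain is linear in $Q$, and part (i) uses the classical two-point argument for linear functionals (see Armstrong and Kolesár, 2018). The least-favorable $Q$ depends on the fit. The theorem therefore does not cover guarantees for $G^{\rm fit}$ that hold only on average over fits.

JV's procedure-level bounds, in both the regular and the boundary regime, add a nonnegative fitting variance to $\widehat\sigma_E^2/N$. They never exceed $\operatorname{LCB}^{\rm fit}$, so they also need at least $\{1+o(1)\}N^{\rm fit}(D)$ observations to reach power $\Phi(D-z)$.

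## 4 Certification of the procedure

### 4.1 Exact power envelope

A certificate is *valid on a class* if $\limsup\sup E\phi\le\delta$, where the supremum is over the laws in that class with $\Gamma\le0$.

Let $e_0=1$, and for $k\ge1$ let $e_k=\sqrt2\cos2\pi kx$ and $e_{-k}=\sqrt2\sin2\pi kx$. A subscript $k$ on a function denotes its coefficient in this basis. Fix $s>1/2$ and $\rho\in(0,\infty]$, and put $\omega_k=|2\pi k|^{2s}$. The class $\mathcal U(s,\rho)$ consists of the laws in $\mathcal P$ with uniform fitting covariates for which the client's departure $u=m_1-m^\star$ satisfies
$$\sum_k\omega_ku_k^2\le\rho^2 .$$
The value $\rho=\infty$ leaves the departure unrestricted.

Put $\kappa_k=\int K(x)\cos(2\pi khx)\,dx$ and $\mathcal E=n_e\rho^2/\sigma^2$. Define
$$
\gamma(D)=\sup\Big\{\sum_k\kappa_ka_kb_k:\ \sum_k\omega_ka_k^2\le\mathcal E,\ \ \sum_k(a_k^2+b_k^2)^2\le2D^2\Big\}, \tag{2}
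$$
$$
N^{\rm proc}(D)=\frac{4\,n_eh^2\,\gamma(D)^2}{(1+\alpha)^2R(K)^2}.
$$
In (2), $a$ is the standardized departure and $b$ is the standardized evaluation shift. The objective is the harm in (1), and the last constraint limits detectability.

**Theorem 4.1 (Procedure-level power envelope).** *Let Assumption 2.1 hold and $N\sim N^{\rm proc}(D)$. Along every sequence of homogeneous laws:*

*(i) Every certificate valid on $\mathcal U(s,\rho)$ has upper limiting power at most $\Phi(D-z)$.*

*(ii) The bound $\operatorname{LCB}^{\rm opt}$ defined in (5) satisfies*
$$
\liminf\inf_{\mathcal U(s,\rho)}P(\Gamma\ge\operatorname{LCB}^{\rm opt})\ge1-\delta,\qquad
P^0(\operatorname{LCB}^{\rm opt}>0)\to\Phi(D-z).
$$

Part (i) applies even to certificates that centralize all observations and are tailored to one given $P^0$.

### 4.2 Two bandwidth regimes

The extremal problem has explicit asymptotics on either side of a critical bandwidth. Put $\ell=\mathcal E^{2/(4s+1)}$ and
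$$
I_s=\int_0^\infty\big(\sqrt{1+x^{4s}}-x^{2s}\big)^2dx .
$$

**Corollary 4.2 (Audit saving).** *Under Assumption 2.1, for all large stages,*
$$N^{\rm proc}(D)\le\tfrac12N^{\rm fit}(D),\qquad N^{\rm proc}(D)\asymp nh\min(1,\ell h).$$

*(i) If $\ell h\to\infty$, in particular if $\rho=\infty$, then $N^{\rm proc}(D)/N^{\rm fit}(D)\to1/2$.*

*(ii) If $\ell h\to0$, then*
$$
N^{\rm proc}(D)\sim\frac{4(4s+1)^2}{(1+\alpha)^2R(K)^2}
\Big(\frac{D^2I_s}{32\pi s^2}\Big)^{\frac{4s}{4s+1}}
\Big(\frac{n_e\rho^2}{\sigma^2}\Big)^{\frac2{4s+1}}n_eh^2 .
$$

The factor $1/2$ does not depend on the kernel, the borrowing weight, the number of clients or the target power.

### 4.3 An optimal lower confidence bound

The bound estimates the first term of $\Gamma$ in (1) and majorizes the second by a nonnegative quadratic form.

For the first term, put $\beta=n^{1/5}h\to0$. Let the pilot $\widehat f$ be the server fit with weights $w_j$ and bandwidth $(\beta n)^{-1/5}$, computed from the first $\lceil\beta n_j\rceil$ observations of each client. The predictors $L$ and $F$ still use all the fitting data. Set
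$$
\widehat H=\frac1N\sum_{i\in\text{audit}}\min\{\xi_{\widehat f}(X_i),\ gN^{1/4}\}.
$$

For the second term, let $X_2,\dots,X_n$ be independent and uniform, and define the known kernel
$$
K^\circ(x)=E\,\frac{K_h(x)}{c_0\vee n^{-1}\{K_h(x)+\sum_{i=2}^nK_h(X_i)\}},\qquad
\kappa_k^\circ=\int K^\circ(x)\cos2\pi kx\,dx .
$$
For $\lambda\ge0$ put
$$
\psi_k=\sqrt{(\kappa_k^\circ)^2+\lambda^2\omega_k^2}-\lambda\omega_k,\qquad S^2=\sum_k\psi_k^2,\qquad J(\lambda)=\lambda\mathcal E+\frac{DS}{\sqrt2}. \tag{3}
$$
Choose $\lambda$ to minimize $J$. If $\rho=\infty$, take $\lambda=0$ and $\lambda\mathcal E=0$. Let $\nu_k$ be the unit vector proportional to $(\psi_k,\kappa_k^\circ)$, with $\nu_k=(0,1)$ if $\kappa^\circ_k=0$. Put $A_k=\psi_k\nu_k\nu_k^{\mathsf T}/(\sqrt2S)$.

Let $n_j'$ be the number of non-pilot observations of client $j$. Give each of them type $\iota(i)=1$ and weight
$$c_i=\frac{\sqrt{n_e}\,(\mathbf 1\{j=1\}-w_j)}{\sigma n_j'} .$$
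Give each audit observation type $\iota(i)=2$ and weight $c_i=1/(\sigma\sqrt N)$. With $f=\widehat f$, define
$$
T_{ii'}=c_ic_{i'}\{Y_i-f(X_i)\}\{Y_{i'}-f(X_{i'})\}\sum_k(A_k)_{\iota(i)\iota(i')}\cos2\pi k(X_i-X_{i'}),
$$
$$
U=\sum_{i\ne i'}T_{ii'},\qquad\widehat\varsigma^{\,2}=2\sum_{i\ne i'}T_{ii'}^2 . \tag{4}
$$
The bound is
$$
\operatorname{LCB}^{\rm opt}=\min(\widehat H,g)-\frac{\vartheta\sigma^2}{\sqrt{n_eN}}\Big[2\lambda\mathcal E+\sqrt2S\big\{(1+S^{-1/4})U+z\max(\widehat\varsigma,1)\big\}\Big]. \tag{5}
$$
The value $\sigma$ is only a tuning constant. Coverage holds whether or not it equals the true noise level.

## 5 Unknown heterogeneous designs

The polynomial saving does not depend on knowing the fitting densities. Let $\mathcal S$ consist of the laws in $\mathcal P$ for which $m_1$ also has a continuous second derivative bounded by $C_0$. This is the order of smoothness in JV's Assumption 3.2.

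**Theorem 5.1 (Audit rate under unknown designs).** *Let Assumption 2.1 hold, let $h=O(n^{-2/9})$, and put $N_*=n^{11/9}h^2$.*

*(i) If $N/N_*\to0$, every certificate valid on $\mathcal S$ has upper limiting power at most $\delta$ along every sequence of homogeneous laws.*

*(ii) If $N/N_*\to\infty$, then for each $\epsilon_0\in(0,1)$ there is a certificate whose probability of falsely asserting $\Gamma>0$ tends to zero uniformly on $\mathcal S$. It certifies with probability tending to one along every sequence in $\mathcal S$ with $m_1=m^\star=m^Q$ and $\liminf\Gamma/g>\epsilon_0$.*

JV's worked regime and experiments use $h=n^{-1/3}$. At this bandwidth, certifying variance rescue takes order $n^{2/3}$ observations with the paired audit and order $n^{5/9}$ with the best method.

## 6 Discussion

At the exact-model boundary, the paired audit is the optimal tool for a pathwise claim about a fitted pair. For a claim about the procedure, adding a fitting variance gives a valid but inefficient answer. The fitting sample contains evidence that the client resembles the federation, and that evidence can replace audit observations.

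The results are asymptotic, and they assume bounded responses and a periodic scalar covariate. The exact constants require uniform fitting designs and a specified class $\mathcal U(s,\rho)$. For unknown designs we determine only the rate. We make no claim about communication cost or finite-sample savings.

# Appendix

Constants $c,C$ do not depend on the stage or the law. Each statement is proved along an arbitrary sequence of laws in the relevant class and hence holds uniformly. Since $g\asymp1/(nh)$, Assumption 2.1 gives $1/n=o(g)$, $h^4=o(g)$ and $g^2=o(1/n)$.

## A Fitted predictors and variance rescue

Let
$$u^h=\frac{K_h*(p_1m_1)}{K_h*p_1}-\frac{K_h*(Bm^\star)}{K_h*B}.$$

**Lemma A.1 (Moments of the fits).** *The following hold on $\mathcal P$.*

*(a) Uniformly in $x$,*
$$E|L-\overline L|^4+E|F-m^\star|^4=O(g^2),\quad E|\widehat f-m^\star|^4=o(g^2),\quad \overline F-m^\star=o(\sqrt g).$$
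*On $\mathcal S$, also $\|\overline d-u^h\|_\infty=o(g)$ and $\|(u^h)''\|_\infty\le C$.*

*(b) For every $v\in L^2$, $\operatorname{Var}\langle d,v\rangle\le C\|v\|^2/n$.*

*(c) For each fixed quadratic form $\mathfrak q$,*
$$\operatorname{Var}\int\mathfrak q(L-m^\star,F-m^\star)\,q\le C(\|\overline d\|^2+g)/n .$$

*(d) With uniform fitting covariates, $\|\overline d-K^\circ*u\|_\infty=o(g)$. The kernel $K^\circ$ is even, nonnegative and $Ch^{-2}$-Lipschitz, with $\int K^\circ\le1$ and $|K^\circ-K_h|\le CgK_h$.*

*(e) Suppose all covariates are uniform, $\max_j\|m_j-m^\star\|_\infty\to0$, $\|u\|^2=o(g)$, and the conditional fitting variances tend uniformly to $\sigma^2$. Then $\overline H(m^\star)\sim g$ and $(1-\alpha^2)E\|d\|^2\sim g$.*

*The assertions about $d$ in (a) and (b) also hold for fits that use half of each client's sample with the same weights $w_j$.*

*Proof.* (a) Consider a server fit $F'$ with bandwidth $h'$. Suppose observation $i$ has coefficient $r_i\le1/n'$, and the coefficients of client $j$ sum to $w_j$. Fix $x$. Let $\widehat B$ be the denominator before flooring, and put
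$$b=K_{h'}*B(x),\qquad m'=K_{h'}*(Bm^\star)(x)/b,\qquad Z=\sum_ir_iK_{h'}(x-X_i)(Y_i-m').$$
Then $b\ge2c_0$, $EZ=0$ and $m'-m^\star(x)=O(h'^2)$.

If $g'=1/(n'h')\le1$, Rosenthal's inequality gives $EZ^4+E(\widehat B-b)^4\le Cg'^2$. In particular $P(\widehat B<c_0)\le Cg'^2$. Moreover,
$$
F'-m'=\frac Z{\widehat B\vee c_0}+O(\mathbf 1\{\widehat B<c_0\}),\qquad
\frac1{\widehat B\vee c_0}=\frac1b-\frac{\widehat B-b}{b^2}+O\{(\widehat B-b)^2\}. \tag{6}
$$
Since $1/(\cdot\vee c_0)$ is also bounded and Lipschitz,
$$
E|F'-m'|^4+E(F'-m'-Z/b)^2\le Cg'^2,\qquad EF'-m'=-\frac{\operatorname{Cov}(Z,\widehat B)}{b^2}+O(g'^{3/2}). \tag{7}
$$
The bounds in (7) use no smoothness of the regression, and they apply to $L$ as the one-client case.

Taking $(n',h')=(n,h)$ and $(\beta n,(\beta n)^{-1/5})$ gives the fourth-moment bounds, because $(\beta n)^{-4/5}=\beta^{1/5}/(nh)$. For $F$,
$$
\operatorname{Cov}(Z,\widehat B)=\frac1{n_F}\int K_h^2(x-y)\{m^\star(y)-m'\}B(y)\,dy+O(1/n)=O(1/n),
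$$
since $m^\star$ is Lipschitz. The same holds for $L$ on $\mathcal S$. This proves the statements about means. In a half-sample server fit the coefficients are uniformly $\{2+o(1)\}/n_F$, which adds $o(g)$ to the covariance. The bound on $(u^h)''$ follows from the quotient rule.

(b) Let $r_i$ now be the sum of the local and server coefficients, so that $\sum r_i^2\le C/n$. Replace observation $i$ by an independent copy. This changes $L$ and $F$ by at most $Cr_i/h$, and only on the union $I_i$ of two windows. We have $|I_i|\le4h$ and $P(x\in I_i)\le Ch$. By Cauchy–Schwarz, the mean squared change in $\langle d,v\rangle$ is at most
$$Cr_i^2h^{-1}E\int_{I_i}v^2\le Cr_i^2\|v\|^2 .$$
Apply the Efron–Stein inequality.

(c) Put $\Psi=(L-m^\star)^2+(F-m^\star)^2$. Let $\widetilde\Psi$ be its value when observation $i$ is replaced by a third independent copy. Both before and after the replacement in (b), $\Psi\le2\widetilde\Psi+Cg^2$. The squared change in the integral is therefore at most $Cr_i^2h^{-1}\int_{I_i}(\widetilde\Psi+g^2)$. Since $\widetilde\Psi$ is independent of $I_i$, part (a) bounds its mean by $Cr_i^2(\|\overline d\|^2+g)$. Apply Efron–Stein again.

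(d) All fitting covariates are i.i.d. Conditioning on one observation at a time gives $\overline L=K^\circ*m_1$ and $\overline F=K_F^\circ*m^\star$, where $K_F^\circ$ has $n_F$ in place of $n$.

The second expansion in (6), with $b=1$, shows that both kernels differ from $K_h$ by at most $CgK_h$. Their integrals have the form $E\{\widehat B/(\widehat B\vee c_0)\}$ and lie in $[1-Cg^2,1]$. Hence $(K^\circ-K_F^\circ)*m^\star=O(gh+g^2)$. The Lipschitz bound holds because $y\mapsto y/\{c_0\vee(y/n+a)\}$ is $c_0^{-1}$-Lipschitz on $[0,\infty)$ for every $a\ge0$.

(e) By (7), we may replace each fit by its linear term $Z$ when computing variances. Uniformly in $x$, up to $o(g)$,
$$
\operatorname{Var}L=\frac{\sigma^2R(K)}{nh},\qquad\operatorname{Var}F=\operatorname{Cov}(L,F)=\frac{\sigma^2R(K)}{n_Fh}.
$$
The integrated squared biases are $o(g)$ by (a) and (d). Both claims follow. ∎

**Lemma A.2 (Estimating the rescue).** *If $N\to\infty$, then on $\mathcal P$,*
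$$\min(\widehat H,g)\le\overline H(\widehat f)+o_P(g),$$
*where $\overline H(\widehat f)$ is the function $f\mapsto\overline H(f)$ evaluated at $\widehat f$. If also $\|\overline d\|_\infty=o(\sqrt g)$, then $\widehat H=\overline H(m^\star)+o_P(g)$.*

*Proof.* We have
$$
\xi_f=(1-\alpha^2)d^2+2\vartheta d(F-f)\ge\tfrac12(1-\alpha^2)d^2-C(F-f)^2. \tag{8}
$$
Given the fits, a truncated summand of $\widehat H$ therefore has second moment at most
$$g^2\sqrt N+C\int(F-\widehat f)^4=O_P(g^2\sqrt N).$$
Thus $\widehat H$ is within $o_P(g)$ of its conditional mean, which is at most $H(\widehat f)$.

By Lemma A.1(a),(c) and Cauchy–Schwarz,
$$
H(\widehat f)-\overline H(\widehat f)=H(m^\star)-\overline H(m^\star)-2\vartheta\langle d-\overline d,(\widehat f-m^\star)q\rangle=o_P(\|\overline d\|^2+g).
$$
Taking expectations in (8) at fixed $f$ gives $\|\overline d\|^2\le C\overline H(\widehat f)+O_P(g)$. On the event $\overline H(\widehat f)\le g$, the displayed error is therefore $o_P(g)$. Off that event the first claim is immediate.

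If $\|\overline d\|_\infty=o(\sqrt g)$, then $\|\xi_{\widehat f}\|^2=O_P(g^2)$. Truncation then lowers the conditional mean by $O_P(gN^{-1/4})$. Finally, $H(\widehat f)=H(m^\star)+o_P(g)=\overline H(m^\star)+o_P(g)$. ∎

## B The extremal problem

By Lemma A.1(d) and Parseval's identity, both $\kappa$ and $\kappa^\circ$ are even sequences satisfying
$$
|\kappa_k|\le1,\qquad\kappa_k\ge\tfrac12\ \text{ for }|k|\le c/h,\qquad\sum_k(1+h^2k^2)\kappa_k^2\le C/h. \tag{9}
$$
In particular, $\sum|\kappa_k|\le C/h$. In the next lemma, (2) and (3) are formed from the same sequence, which may be either one.

**Lemma B.1 (Duality).** *Let $\lambda$ minimize $J$.*

*(a) Every square-summable sequence $y_k=(a_k,b_k)$ with $\sum\omega_ka_k^2\le\mathcal E$ satisfies*
$$2\sum_k\kappa_ka_kb_k\le\sum_k\psi_k(\nu_k^{\mathsf T}y_k)^2+2\lambda\mathcal E .$$

*(b) We have $\gamma(D)=J(\lambda)$, and the supremum in (2) is attained at $y_k^*=(\sqrt2D\psi_k/S)^{1/2}\nu_k$.*

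*(c) We have $S^2\asymp\sum_k\psi_k\asymp\gamma(D)^2\asymp\min(1/h,\ell)$.*

*(d) The values of $\gamma(D)$ for $\kappa$ and $\kappa^\circ$ differ by $o(1)$.*

*Proof.* (a) The form $2\kappa_kab-2\lambda\omega_ka^2$ has largest eigenvalue $\psi_k$, with eigenvector $\nu_k$. Its other eigenvalue is nonpositive. Sum over $k$.

(b) Part (a) and Cauchy–Schwarz give $\gamma(D)\le J(\lambda)$. Write $y_k^*=(a_k^*,b_k^*)$. Then $\sum|y_k^*|^4=2D^2$ and
$$
a_k^{*2}=\frac D{\sqrt2S}\cdot\frac{\psi_k^2}{\psi_k+\lambda\omega_k},\qquad
\frac{\partial\psi_k}{\partial\lambda}=-\frac{\omega_k\psi_k}{\psi_k+\lambda\omega_k},
$$
where both are read as zero if $\kappa_k=0$.

For finite $\rho$, the continuous function $J$ tends to infinity and so has a minimizer. The last display gives $J'(\lambda)=\mathcal E-\sum\omega_ka_k^{*2}$. Termwise differentiation is justified by dominated convergence for $\lambda>0$. At $\lambda=0$ it is justified from the right by monotone convergence, since each $\psi_k^2$ is convex.

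Minimality now gives
$$\sum_k\omega_ka_k^{*2}\le\mathcal E,\qquad\lambda\sum_k\omega_ka_k^{*2}=\lambda\mathcal E .$$
Both relations are trivial for $\rho=\infty$. Thus $y^*$ is feasible and gives equality in (a), so its objective value is $J(\lambda)$.

(c) For any $\lambda\ge0$, let $\ell_\lambda=\min(1/h,\lambda^{-1/(2s)})$. We have $\psi_k\le\min\{|\kappa_k|,1/(2\lambda\omega_k)\}$, and $\psi_k\ge c$ for $|k|\le c\ell_\lambda$. Since $s>1/2$,
$$
S^2\asymp\sum_k\psi_k\asymp1+\ell_\lambda . \tag{10}
$$
Minimizing $\lambda\mathcal E+\sqrt{1+\ell_\lambda}$ gives the order of $\gamma(D)$. At the minimizer of $J$, the formula for $a_k^*$ gives $\lambda\mathcal E=\lambda\sum\omega_ka_k^{*2}\le DS/\sqrt2$. Hence $S\asymp\gamma(D)$.

(d) By (2), the difference is at most $D\|K^\circ-K_h\|\le Cgh^{-1/2}\to0$. ∎

*Proof of Corollary 4.2.* Parseval's identity gives $\sum\kappa_k^2=R(K)/h$. Thus
$$\gamma(D)\le J(0)=D\sqrt{R(K)/(2h)},$$
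which is the first inequality. The order statement is Lemma B.1(c).

(i) Fix $x>0$. For $|k|\le x/h$ take $b_k=\operatorname{sgn}(\kappa_k)a_k$ and $a_k^2=D|\kappa_k|\sqrt{h/\{2R(K)\}}$, and set the other terms to zero. The quartic constraint holds, and $\sum\omega_ka_k^2=O(h^{-(4s+1)/2})=o(\mathcal E)$. By (9), the objective is at least $(1-C/x^2)J(0)$. Let $x\to\infty$.

(ii) By (10) and Lemma B.1(c), the minimizer satisfies $\lambda^{-1/(2s)}\asymp\ell$. For any $\lambda$ of this order, $\kappa_k\to1$ uniformly on $|k|=O(\ell)$. A Riemann sum dominated by a multiple of $\min(1,x^{-4s})$ then gives $S^2\sim\lambda^{-1/(2s)}I_s/\pi$. Hence
$$J(\lambda)\sim\lambda\mathcal E+D\sqrt{I_s/(2\pi)}\,\lambda^{-1/(4s)} .$$
The minimizer of the right side has the same order. Evaluating its minimum yields
$$
\gamma(D)^2\sim(4s+1)^2\,\ell\,\Big(\frac{D^2I_s}{32\pi s^2}\Big)^{4s/(4s+1)} .\qquad∎
$$

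## C A limit theorem for the quadratic statistic

We use Proposition 3.2 of de Jong (1987). Let $V=\sum_{i<i'}V_{ii'}$, where $V_{ii'}=V_{i'i}$ depends on two of a family of independent variables and has conditional mean zero given either one. Suppose that the sums over distinct indices of
$$EV_{i_1i_2}^4,\qquad EV_{i_1i_2}^2V_{i_1i_3}^2,\qquad EV_{i_1i_2}V_{i_2i_3}V_{i_3i_4}V_{i_4i_1}$$
are all $o\{(\operatorname{Var}V)^2\}$. Then $V/\sqrt{\operatorname{Var}V}\Rightarrow N(0,1)$.

**Lemma C.1 (Quadratic statistic).** *Consider laws in $\mathcal U(s,\infty)$, with $N\to\infty$ and $N=O(n)$. Form (4) from deterministic functions $|f|\le C_0$ and any positive semidefinite matrices $A_k=A_{-k}$ such that*
$$
\sum_k\|A_k\|_F^2=O(1),\qquad\mu=\max_k\|A_k\|\to0,\qquad T=\sum_k\operatorname{tr}A_k=o(\sqrt N).
$$
*Put $y_k=(\sqrt{n_e}\,u_k,\ \sqrt N\,v_{f,k})/\sigma$ and $\theta^2=\sum_ky_k^{\mathsf T}A_ky_k$. Then*
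$$U=\theta^2+U_0+O_P\{\sqrt\mu(1+\theta)\},$$
*where $U_0$ has the following properties.*

*(a) Its variance $\varsigma^2$ is bounded, and $\widehat\varsigma^{\,2}-\varsigma^2\to0$ in probability.*

*(b) Along any subsequence with $\varsigma\to\varsigma_\infty$, we have $U_0\Rightarrow N(0,\varsigma_\infty^2)$.*

*(c) Suppose $q=1$ and $E[\{Y-f(X)\}^2\mid X=\cdot\,]\to\sigma^2$ in $L^1$, uniformly over the fitting and audit laws. Then $\varsigma^2=2\sum_k\|A_k\|_F^2+o(1)$.*

*Proof.* The fitting weights sum to zero, and they combine the client regressions into $\sqrt{n_e}\,u/\sigma$. Since $n_j'/n_j\to1$ uniformly and $n_e=n/(1-w_1)$, we have $\sigma^2\sum c_i^2\to1$ within each type. Also $\max c_i^2\le C/N$.

Define $\Xi_i\in\ell^2(\mathbb Z;\mathbb R^2)$ by taking its $k$th block to be $c_i\{Y_i-f(X_i)\}e_k(X_i)$ times column $\iota(i)$ of $A_k^{1/2}$. Then $T_{ii'}=\langle\Xi_i,\Xi_{i'}\rangle$. Put $\Theta_i=E\Xi_i$ and $\zeta_i=\Xi_i-\Theta_i$. The sum $\Theta=\sum\Theta_i$ has blocks $A_k^{1/2}y_k$, so $\|\Theta\|=\theta$.

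Boundedness and Parseval's identity give
$$
\|\Xi_i\|^2\le Cc_i^2T,\qquad E\langle\Xi_i,x\rangle^2\le Cc_i^2\mu\|x\|^2,\qquad E\langle\Xi_i,\widetilde\Xi_{i'}\rangle^2\le Cc_i^2c_{i'}^2, \tag{11}
$$
where the tilde denotes an independent copy. In particular $\|\Theta_i\|^2\le Cc_i^2\mu$. Now
$$
U=\theta^2-\sum_i\|\Theta_i\|^2+2\sum_i\langle\Theta-\Theta_i,\zeta_i\rangle+U_0,\qquad U_0=\sum_{i\ne i'}\langle\zeta_i,\zeta_{i'}\rangle .
$$
The second term is $O(\mu)$, and the third has variance $O\{\mu(1+\theta^2)\}$. This proves the expansion.

(a) By (11), $ET_{ii'}^2-E\langle\zeta_i,\zeta_{i'}\rangle^2=O(c_i^2c_{i'}^2\mu^2)$. Hence $\varsigma^2=E\widehat\varsigma^{\,2}+o(1)=O(1)$. Also $ET_{ii'}^4\le Cc_i^4c_{i'}^4T^2$. Only pairs sharing an index are correlated, so
$$
\operatorname{Var}\widehat\varsigma^{\,2}\le C\sum_i\Big\{\sum_{i'\ne i}(ET_{ii'}^4)^{1/2}\Big\}^2\le CT^2/N\to0 .
$$

(b) The case $\varsigma_\infty=0$ is trivial. Otherwise we check de Jong's conditions. Conditional Jensen gives $E\langle\zeta_i,\zeta_{i'}\rangle^4\le CET_{ii'}^4$, so the last display controls the first two sums.

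Let $\Sigma_i$ be the covariance operator of $\zeta_i$. By (11), $\|\Sigma_i\|\le Cc_i^2\mu$ and $\|\Sigma_i\|_F\le Cc_i^2$. A term of the third sum is a constant multiple of $\operatorname{tr}(\Sigma_{i_1}\Sigma_{i_2}\Sigma_{i_3}\Sigma_{i_4})$. Bounding two factors in operator norm and two in Frobenius norm shows that the sum is $O(\mu^2)$.

(c) The cosine series in $T_{ii'}$ is translation invariant, with squared $L^2$ norm $\sum_k(A_k)_{\iota(i)\iota(i')}^2$. Therefore, uniformly over pairs,
$$ET_{ii'}^2=c_i^2c_{i'}^2\{\sigma^4+o(1)\}\sum_k(A_k)_{\iota(i)\iota(i')}^2 .$$
Sum over $i\ne i'$. ∎

## D Power envelopes: proofs

### D.1 Tilted laws and a testing bound

To *tilt* a homogeneous observation by a function $v$ is to multiply its law by $1+v(X)\varepsilon/\sigma^2$. For small $\|v\|_\infty$ this gives a probability law with the same support, a uniform covariate and regression $f_0+v$. Under it, $E(\varepsilon^2\mid X)=\sigma^2+O(\|v\|_\infty)$.

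Let $P_{u,v}$ tilt client 1 by $u$, every other client by $-w_1u/(1-w_1)$, and the audit law by $v$. Then $m^\star=f_0$ and $m_1-m^\star=u$. Let $\Lambda_{u,v}$ be the likelihood ratio of the full data with respect to $P^0$. Using $1+x\le e^x$ and $n+(n_F-n)w_1^2/(1-w_1)^2=n_e$, we get
$$
E_{P^0}\Lambda_{u,v}\Lambda_{\tilde u,\tilde v}\le\exp\Big\{\frac{n_e\langle u,\tilde u\rangle+N\langle v,\tilde v\rangle}{\sigma^2}\Big\}. \tag{12}
$$
If $\|u\|_\infty+\|v\|_\infty\to0$ and $\|u\|^2=o(g)$, then $P_{u,v}\in\mathcal P$ eventually. In that case (1) and Lemma A.1(d),(e) give
$$
\Gamma=g-2\vartheta\langle K^\circ*u,v\rangle+o(g). \tag{13}
$$

**Lemma D.1 (Neyman–Pearson bound).** *Let $D'>0$ and let $Z$ be standard normal. Suppose a likelihood ratio satisfies $\Lambda\Rightarrow\exp(D'Z-D'^2/2)$ under the reference law, and $\limsup E\Lambda\phi\le\delta$. Then $\limsup E\phi\le\Phi(D'-z)$.*

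*Proof.* Take $a=\exp(D'z-D'^2/2)$ in the inequality $\phi\le a\Lambda\phi+(1-a\Lambda)_+$. The mean of the last term tends to $\Phi(D'-z)-a\delta$. ∎

### D.2 Proof of Theorem 3.1

Note that $N\asymp1/g$. By Lemma A.1, there are sets of fitting data, with $P^0$-probability tending to one, on which uniformly
$$
H(f_0)\sim g,\qquad(1-\alpha^2)\|d\|^2\sim g,\qquad\int\{d^4+(F-f_0)^4\}\le g^2\log N. \tag{14}
$$
It suffices to compute powers conditionally on a sequence of such fits.

(i) Fix $\tau>0$, and tilt the audit law by
$$v=\tfrac12(1+\tau)(1+\alpha)\,d\,\mathbf 1\{|d|\le g^{1/4}\}.$$
By (14), the truncation removes at most $g^{3/2}\log N=o(g)$ from $\|d\|^2$. Hence (1) gives $G^{\rm fit}=-\tau g+o(g)$ under the tilted law. Also $N\|v\|^2/\sigma^2\to(1+\tau)^2D^2$.

The variables $v(X_i)\varepsilon_i/\sigma^2$ are centered and tend uniformly to zero. A second-order expansion of the log-likelihood ratio and Lindeberg's theorem verify the hypothesis of Lemma D.1 with $D'=(1+\tau)D$. Let $\tau\downarrow0$.

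(ii) Since $W=\vartheta d\,(L+M-2Y)$, every fit and every allowed $Q$ satisfy $|W|\le C|d(X)|$ and $\operatorname{Var}_QW\ge c\|d\|^2$. When the norm condition holds and $d\neq0$, the standardized third absolute moment of $W$ is thus at most $CN^{1/4}$.

By Bentkus and Götze (1996), the Kolmogorov distance between Student's statistic and $N(0,1)$ is at most an absolute constant times this moment divided by $\sqrt N$. The conditional error probability is therefore at most $\delta+CN^{-1/4}$. If $d=0$, the rule never certifies.

Under (14), the norm condition holds eventually. Under $P^0$, the variable $W=\xi_{f_0}(X)-2\vartheta d(X)\varepsilon$ has mean asymptotic to $g$ and variance asymptotic to $4\vartheta^2\sigma^2g/(1-\alpha^2)$. Its standardized fourth moment is $O(\log N)$, so the central limit theorem applies and the sample variance is ratio consistent. Finally,
$$\frac{Ng(1-\alpha^2)}{4\vartheta^2\sigma^2}\to D^2 .$$
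Hence $\sqrt N\,\widehat G/\widehat\sigma_E\Rightarrow N(D,1)$. ∎

### D.3 Proof of Theorem 4.1

Use Lemma B.1 with the sequence $\kappa^\circ$, and put $\Delta=\vartheta\sigma^2/\sqrt{n_eN}$. The hypothesis on $N$ gives
$$
g\sim2\Delta J(\lambda),\qquad\Delta S\asymp g,\qquad N\asymp nh^2S^2,\qquad n^c\le S\le Ch^{-1/2}. \tag{15}
$$
In particular, $S=o(\sqrt N)$ and $N=O(nh)$.

**Part (i).** We construct a mixture of harmful laws and identify its limiting likelihood ratio.

*The mixture.* Fix $\tau>0$, and let $\tilde y_k=(\tilde a_k,\tilde b_k)=(a_k^*,(1+\tau)b_k^*)\mathbf 1\{|k|\le n\}$. For independent uniform signs $\eta_k$, put
$$
u=\frac\sigma{\sqrt{n_e}}\sum_k\eta_k\tilde a_ke_k,\qquad v=\frac\sigma{\sqrt N}\sum_k\eta_k\tilde b_ke_k .
$$
Every such $u$ satisfies the Sobolev constraint. Since $\sum|y_k^*|^2\asymp S$, (15) gives $\|u\|^2\le CS/n=o(g)$ and $\|v\|^2\le CS/N\le Cn^{-c}$.

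The Salem–Zygmund (1954) inequality states that
$$E\Big\|\sum_{|k|\le n}\eta_kx_ke_k\Big\|_\infty\le C\Big(\log n\sum_kx_k^2\Big)^{1/2}.$$
Hence there is a set $\mathcal G$ of sign vectors, with probability tending to one, on which $\|u\|_\infty+\|v\|_\infty\to0$ uniformly.

By (9), $\sup_{|k|>n}|\kappa_k^\circ|\le C/(nh^{3/2})\to0$. The truncation at $n$ therefore changes $\sum\kappa_k^\circ a_k^*b_k^*$ by $o(S)$ and $\sum|y_k^*|^4$ by $o(1)$. Equations (13) and (15) now give, uniformly on $\mathcal G$,
$$\Gamma=g-2\Delta(1+\tau)J(\lambda)+o(g)=-\tau g+o(g).$$
Let $\Lambda$ be the average of $\Lambda_{u,v}$ over $\mathcal G$. Every valid certificate satisfies $\limsup E_{P^0}\Lambda\phi\le\delta$.

*Its likelihood ratio.* Pass to a subsequence along which $\frac12\sum|\tilde y_k|^4\to D_\tau^2$. Then $D\le D_\tau\le(1+\tau)^2D$. By (12),
$$
E_{P^0}\Lambda^2\le P(\mathcal G)^{-2}\prod_k\cosh|\tilde y_k|^2\le e^{D_\tau^2}+o(1). \tag{16}
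$$

Apply Lemma C.1 with $f=f_0$ and $A_k=\tilde y_k\tilde y_k^{\mathsf T}/2$. Its conditions hold because $\mu=O(1/S)$ and $T=O(S)$. The resulting statistic satisfies $U\Rightarrow N(0,D_\tau^2)$ under $P^0$. It satisfies $U\Rightarrow N(D_\tau^2,D_\tau^2)$ under every sequence of laws indexed by $\mathcal G$, and hence under the mixture.

We finish with the second-moment device of Janson (1995). Let $(\Lambda_\infty,U_\infty)$ be a subsequential limit in law of $(\Lambda,U)$ under $P^0$. By (16), $\Lambda$ is uniformly integrable. The two normal limits therefore imply
$$E(\Lambda_\infty\mid U_\infty)=\exp(U_\infty-D_\tau^2/2).$$
The right side has second moment $e^{D_\tau^2}$, while (16) and Fatou's lemma give $E\Lambda_\infty^2\le e^{D_\tau^2}$. Thus $\Lambda_\infty$ equals its conditional mean.

Lemma D.1 now bounds the upper limiting power by $\Phi\{(1+\tau)^2D-z\}$. Let $\tau\downarrow0$.

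**Part (ii).** The matrices of Section 4.3 satisfy $2\sum\|A_k\|_F^2=1$, $\mu\le1/S$ and $T=O(S)$. Lemma C.1 holds for every sequence $f$, and the pilot is independent of the observations in (4). We may therefore apply it conditionally on the pilot, with $f=\widehat f$.

*Coverage.* By (1) and Lemmas A.1(d), A.2 and B.1(a),
$$
\Gamma\ge\min(\widehat H,g)-\Delta\,(2\lambda\mathcal E+\sqrt2S\theta^2)-o_P(g).
$$
Since $\Delta S\asymp g$,
$$
\frac{\Gamma-\operatorname{LCB}^{\rm opt}}{\sqrt2\Delta S}\ge(1+S^{-1/4})U-\theta^2+z\max(\widehat\varsigma,1)-o_P(1).
$$
By Lemma C.1,
$$
(1+S^{-1/4})U-\theta^2=U_0+S^{-1/4}\theta^2+O_P(S^{-1/2})\,\theta+o_P(1)\ge U_0-o_P(1),
$$
where the last step minimizes over $\theta$.

Along any subsequence with $\varsigma\to\varsigma_\infty$, the variable $U_0+z\max(\widehat\varsigma,1)$ converges to a normal law with mean $z\max(\varsigma_\infty,1)$ and variance $\varsigma_\infty^2$. This law gives $(0,\infty)$ probability at least $1-\delta$. Coverage follows.

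*Power.* Under $P^0$ we have $u=0$ and $\|\widehat f-f_0\|^2=o_P(g)$. Thus $\theta^2\le\mu N\|\widehat f-f_0\|^2/\sigma^2=o_P(1)$. Lemma C.1 gives $U\Rightarrow N(0,1)$ and $\widehat\varsigma\to1$ in probability. Lemmas A.1 and A.2 give $\widehat H=g+o_P(g)$. By (15),
$$
\operatorname{LCB}^{\rm opt}=\sqrt2\Delta S\,\{D-z-U+o_P(1)\}.\qquad∎
$$

## E Unknown designs: proof of Theorem 5.1

In this section $\ell=n^{2/9}$. Thus $N_*=nh^2\ell$, $\ell h=O(1)$ and $\ell^{-4}=\sqrt\ell/n$.

**Part (i).** Extra audit observations can be ignored. It therefore suffices to treat $N=\lceil\tau^5N_*\rceil$ for each small fixed $\tau>0$. Constants below do not depend on $\tau$.

Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $|\chi|,|\chi''|\le1$. Let $r=\lfloor c_1\ell\rfloor$ for a small constant $c_1$. With independent uniform signs, put
$$
u(x)=\tau r^{-2}\sum_{l=0}^{r-1}\eta_l\,\chi(rx-l),\qquad v=\sqrt{n/N}\,u .
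$$
Then $\|u''\|_\infty\le\tau$ and $\|u\|^2\asymp\tau^2\sqrt\ell/n=o(g)$. Also $\|v\|_\infty^2\le C\sqrt\ell/N\to0$. Hence $P_{u,v}\in\mathcal S$ eventually.

For small $c_1$, Lemma A.1(d) gives
$$\|K^\circ*u-u\|\le C(r^2h^2+g)\|u\|\le\|u\|/2 .$$
Consequently
$$\langle K^\circ*u,v\rangle\ge c\tau^2\sqrt{\ell/(nN)}\ge c\tau^{-1/2}g .$$
By (13), $\Gamma<0$ for all signs once $\tau$ is small.

Let $\Lambda$ be the likelihood ratio of the mixture, and put $x=(n_e+n)\|u\|^2/(r\sigma^2)\le C\tau^2/\sqrt\ell$. By (12),
$$E_{P^0}\Lambda^2\le(\cosh x)^r\le e^{C\tau^4}.$$
The power is thus at most $\delta+E_{P^0}|\Lambda-1|+o(1)\le\delta+C\tau^2+o(1)$. Let $\tau\downarrow0$.

**Part (ii).** Discard audit observations if necessary so that $N\le nh\sqrt\ell$. We still have $N/N_*\to\infty$. Put $\tau=(N/N_*)^{1/4}$.

Split every fitting sample and the audit sample into halves. Let $d^{(1)},d^{(2)}$ be the two independent half-sample versions of $d$. Let $\widehat v_k^{(1)},\widehat v_k^{(2)}$ be the two half-audit means of $\{Y-\widehat f(X)\}e_k(X)$. With $\varpi_k=\{1+(k/\ell)^4\}^{-1}$, define
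$$
V_1=\sum_{|k|\le\ell}d_k^{(1)}d_k^{(2)},\qquad V_2=\sum_k\varpi_k\,\widehat v_k^{(1)}\widehat v_k^{(2)} .
$$
Certify when
$$\widehat H\ge\epsilon_0g,\qquad V_1\le\tau\sqrt\ell/n,\qquad V_2\le\tau\sqrt\ell/N .$$

Put $x^2=\sum_{|k|\le\ell}(u_k^h)^2$ and $y^2=\sum_k\varpi_kv_{\widehat f,k}^2$. By Lemma A.1(a),(b), each $d^{(i)}$ has mean $u^h+o(n^{-1/2})$ and covariance operator of norm at most $C/n$. Given the pilot, each $\widehat v^{(i)}$ has mean $v_{\widehat f}$ and covariance operator of norm at most $C/N$. Since $\sum\varpi_k^2\le C\ell$, Chebyshev's inequality gives
$$
V_1=x^2+O_P\Big(\frac x{\sqrt n}+\frac{\sqrt\ell}n\Big),\qquad V_2=y^2+O_P\Big(\frac y{\sqrt N}+\frac{\sqrt\ell}N\Big). \tag{17}
$$

*Validity.* Outside an event of vanishing probability, certification and (17) imply $x^2\le3\tau\sqrt\ell/n$ and $y^2\le3\tau\sqrt\ell/N$. The bound on $(u^h)''$ gives $\sum_k(u_k^h)^2/\varpi_k\le2x^2+C\ell^{-4}$. By Cauchy–Schwarz,
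$$
|\langle u^h,v_{\widehat f}\rangle|\le C\tau\sqrt{\ell/(nN)}\le Cg/\tau=o(g).
$$
Equation (1) and Lemmas A.1(a) and A.2 then give $\Gamma\ge\epsilon_0g-o_P(g)$ on the certification event. False certification therefore has vanishing probability.

*Power.* If $m_1=m^\star=m^Q$, then $\|u^h\|_\infty=O(h^2)$, so $x^2=O(\sqrt\ell/n)$. Also $y^2\le C\|\widehat f-m^\star\|^2=o_P(g)=o_P(\sqrt\ell/N)$. By (17), the conditions on $V_1$ and $V_2$ hold with probability tending to one.

Finally, $\|\overline d\|_\infty=o(\sqrt g)$ and $\Gamma=\overline H(m^\star)$. Lemma A.2 gives $\widehat H=\Gamma+o_P(g)$, so the remaining condition also holds with probability tending to one. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Annals of Statistics* 32, 528–551.

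Bayle, A., Janson, L. and Mackey, L. (2026). The relative instability of model comparison with cross-validation. arXiv:2508.04409.

Bentkus, V. and Götze, F. (1996). The Berry–Esseen bound for Student's statistic. *Annals of Probability* 24, 491–503.

Comminges, L. and Dalalyan, A. S. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electronic Journal of Statistics* 7, 146–190.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications* 35, 667–679.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing* 4, 369–405.

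Jiang, X. and Vidyashankar, A. N. (2026). Federated nonparametric regression with heterogeneous clients. arXiv:2610.32178.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Obst, D., Ghattas, B., Cugliari, J., Oppenheim, G., Claudel, S. and Goude, Y. (2021). Transfer learning for linear regression: a statistical test of gain. arXiv:2102.09504.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica* 91, 245–301.

Xu, X., Zheng, D. and Yang, Y. (2026). Cross-validation inference for comparing procedures with similar predictive performance. arXiv:2612.26897.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Annals of Statistics* 35, 2450–2473.
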